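# Q-THRESHOLDS FROM ONE INEQUALITY: A SHORT PROOF OF THE OPTIMALITY OF Q-FILTERED DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-filtered decoding discards the next tokens from which a language model is unlikely to reach a successful response. Its main theorem says that this rule maximizes a lower bound on the success probability, among all rules with no larger type-I error at any state. The existing proof combines the Neyman–Pearson lemma with the concavity of the frontier of attainable error rates and a comparison of its chords. We prove the theorem, for the same bound and the same competitors, from the inequality $wx\le\max\{x,0\}$ for $w\in[0,1]$, followed by one division. Improvement over the base model and monotonicity in the threshold become special cases. We also give short proofs of the two accompanying theorems, on the validity of the bound and on the preservation of successful generations. Finally, we prove the theorem's step-function clause when there are finitely many prompts, as with any bounded context length, and show that it can fail otherwise.

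## 1 INTRODUCTION

A language model can be made to succeed more often without retraining, by changing how its next token is drawn. Several methods reweight each candidate by a prediction of the final outcome (Yang & Klein, 2021; Mudgal et al., 2023). Value-filtered decoding instead rejects the candidates whose predicted success is too low (Einbinder et al., 2026). Appendix A reviews related work.

*Q-filtered decoding* (QFD; Anonymous, 2026; Davidov et al., 2026) justifies such a filter by viewing it as a statistical test. Its authors bound the ratio of the new success probability to the old one from below, by a function $\Theta$ of the test's type-I error and power. Their main result, Theorem 4.2 in both papers, is that a threshold on the Q-function maximizes $\Theta$ among rules with no larger type-I error.

The proof in Anonymous (2026) has two stages. First, the Neyman–Pearson lemma shows that a competitor with no larger type-I error has no larger power. This does not settle the comparison, because lower error raises $\Theta$ while lower power reduces it. Second, to weigh these effects, the proof constructs the set of attainable rates, shows that its frontier is concave, and compares the slopes of its chords.

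### Our contribution

We replace both stages with one inequality. At each state, $\Theta$ depends on a rule only through a ratio $N/Z$, where $Z$ is the probability the rule retains and $N$ is the part of it that leads to success. For a threshold $\ell>0$, maximizing $N/Z$ is the same as maximizing $(N-\ell Z)/N$. The threshold rule makes this numerator as large as possible, and nonnegative. The constraint on the type-I error says exactly that it also has the smallest denominator.

Sections 2 and 3 give the definitions, Section 4 states the theorems, and Appendix B proves them without invoking any outside result. Table 1 compares the arguments.

*Table 1: What each claim requires. Numbers in the middle column refer to Anonymous (2026).*

| Claim | Existing proof | This paper |
|---|---|---|
| The threshold maximizes $\Theta$ | Reparametrization (Lemma C.4), concave frontier (Proposition C.5), chord slopes (Lemma C.6), Neyman–Pearson (Lemma C.7) | Equation 5 |
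| $\Theta\ge1$ at the threshold | Two-case proof that power is at least size, then Theorem 4.1 | Special case of optimality |
| Monotonicity in the threshold | Second use of Lemmas C.6 and C.7 | Special case of optimality |
| $\Theta$ is a valid bound | Backward induction on infima over continuations | One martingale identity |
| Preservation | Likelihood-ratio supermartingale and Ville's inequality | Conditioning on the first removed token |

## 2 NOTATIONS

We work in the setting of Anonymous (2026). A prompt $X$ is drawn from a countable set, each element of which has positive probability. The base policy $\pi$ then emits tokens $Y_1,\dots,Y_T$ from a finite vocabulary, ending at a terminal token or after $T_{\max}$ steps. The completion receives a reward $R:=r(X,Y_{1:T})\in\{0,1\}$, and is *successful* if $R=1$. We write $P_\mu$ and $\mathbb E_\mu$ for probability and expectation when tokens are drawn from a policy $\mu$.

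The state at step $t\le T$ is $S_t:=(X,Y_{1:t-1})$. A state or completion is *reachable* if it has positive probability under $\pi$. Let $\mathcal S$ be the set of reachable states, and $\mathcal A(s)$ the support of $\pi(\cdot\mid s)$. For $s\in\mathcal S$ and $y\in\mathcal A(s)$, put

$$V(s):=P_\pi(R=1\mid S_t=s),\qquad Q(s,y):=P_\pi(R=1\mid S_t=s,\ Y_t=y),$$

and let $\mathcal S^\circ:=\{s\in\mathcal S:0<V(s)<1\}$. We write $\mathbb E_s$ for the average over $y\sim\pi(\cdot\mid s)$, and omit the arguments $s$ and $y$ when the state is fixed. The definitions give

$$V(s)=\mathbb E_s[Q],\qquad Q(S_t,Y_t)=V(S_{t+1})\ \text{ for }t<T,\qquad Q(S_T,Y_T)=R. \tag{1}$$

## 3 PROBLEM SETUP

The following two definitions are those of Anonymous (2026).

**Definition 3.1** (Removed fractions and their rates). *An in-support removed fraction $\varphi$ assigns a number $\varphi(y\mid s)\in[0,1]$ to each $s\in\mathcal S$ and $y\in\mathcal A(s)$, and vanishes on at least one token at each state. Its policy, supported within $\mathcal A(s)$, is*

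$$\mu_\varphi(y\mid s):=\frac{\pi(y\mid s)\,(1-\varphi(y\mid s))}{Z_\varphi(s)},\qquad Z_\varphi(s):=\mathbb E_s[1-\varphi]>0.$$

*Its type-I error and power at $s\in\mathcal S^\circ$ are*

$$g(\varphi,s):=\frac{\mathbb E_s[\varphi Q]}{V},\qquad b(\varphi,s):=\frac{\mathbb E_s[\varphi(1-Q)]}{1-V}.$$

The policy determines $\varphi$, since $1-\varphi$ is the ratio $\mu_\varphi/\pi$ divided by its maximum at the state. Let $N_\varphi(s):=\mathbb E_s[(1-\varphi)Q]$. On $\mathcal S^\circ$, linearity gives

$$N_\varphi=V(1-g),\qquad Z_\varphi=V(1-g)+(1-V)(1-b). \tag{2}$$

**Definition 3.2** (The bound $\Theta$). *The per-state factor is $\kappa_\varphi(s):=1$ for $s\in\mathcal S\setminus\mathcal S^\circ$, and*

$$\kappa_\varphi(s):=\frac{1-g}{V(1-g)+(1-V)(1-b)}=\frac{N_\varphi}{VZ_\varphi},\qquad s\in\mathcal S^\circ, \tag{3}$$

*where the second form follows from equation 2. With the infimum taken over the successful reachable completions of all prompts, set*

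$$\theta(\varphi)=\Theta\big(g(\varphi,\cdot),b(\varphi,\cdot)\big):=\inf\ \prod_{t=1}^{T}\kappa_\varphi(S_t). \tag{4}$$

If no such completion exists, we set $\theta:=1$, and Theorems 4.1 and 4.2 below are trivial. We assume from now on that one exists. Our goals are to show that:

1. $\theta(\varphi)$ bounds from below the factor by which $\mu_\varphi$ changes the success probability;
2. a threshold on $Q$ maximizes $\theta$ under a constraint on the type-I error.

## 4 Q-FILTERED DECODING

The three theorems of this section are due to Anonymous (2026), whose numbering we keep. The first addresses goal 1.

**Theorem 4.1** (Rate-induced improvement guarantee). *Every in-support removed fraction $\varphi$ satisfies, on every prompt,*

$$P_{\mu_\varphi}(R=1\mid X)\ \ge\ \theta(\varphi)\,P_\pi(R=1\mid X).$$

*If $\varphi'$ is another one, with $b(\varphi,\cdot)\ge b(\varphi',\cdot)$ and $g(\varphi,\cdot)\le g(\varphi',\cdot)$ on $\mathcal S^\circ$, then $\theta(\varphi)\ge\theta(\varphi')$. If $b(\varphi,\cdot)\ge g(\varphi,\cdot)$ on $\mathcal S^\circ$, then $\theta(\varphi)\ge1$.*

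Each step of $\mu_\varphi$ multiplies the value by $\kappa_\varphi$ in conditional expectation, so dividing out these factors leaves a process with constant mean. Appendix B.1 gives the proof. Goal 2 is the main theorem.

**Theorem 4.2** (Optimal removed fractions are Q-thresholds). *For $c\in(0,1]$, define*

$$m(s):=\max_{y\in\mathcal A(s)}Q(s,y),\qquad \varphi_c(y\mid s):=\mathbf 1\big\{Q(s,y)<\min\{c,m(s)\}\big\}.$$

*Then $\varphi_c$ is an in-support removed fraction, and:*

*(i) $\theta(\varphi)\le\theta(\varphi_c)$ for every in-support removed fraction $\varphi$ with $g(\varphi,\cdot)\le g(\varphi_c,\cdot)$ on $\mathcal S^\circ$;*

*(ii) $\theta(\varphi_c)\ge1$;*

*(iii) $c\mapsto\theta(\varphi_c)$ is nondecreasing;*

*(iv) $c\mapsto\theta(\varphi_c)$ is a step function, provided the set of prompts is finite.*

The proof, in Appendix B.2, uses only the definitions and does not depend on Theorem 4.1. The proviso in (iv) holds whenever prompts are token strings of bounded length. It is not written in the original statement, whose proof does not treat the step-function clause. Appendix C shows that the clause is false without it.

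The last theorem concerns the cost of filtering, measured by the *drop rate*

$$\mathrm{DR}(\mu_\varphi):=\mathbb E_\pi\Big[1-\prod_{t=1}^T\big(1-\varphi(Y_t\mid S_t)\big)\ \Big|\ R=1\Big].$$

**Theorem 4.3** (Preservation of successful generations). *If $c$ and $p:=P_\pi(R=1)$ both lie in $(0,1)$, then*

$$\mathrm{DR}(\mu_{\varphi_c})\le\frac{c}{1-c}\cdot\frac{1-p}{p}.$$

At the first token the filter would remove, the base model's odds of success are at most $c/(1-c)$. Appendix B.3 turns this into the bound.

## 5 DISCUSSION

The optimality of Q-thresholds follows from comparing the numerators and denominators of two fractions. The comparison requires no likelihood ratio, no most powerful test and no description of the attainable rates. It also identifies the case of equality at each state (Remark B.1).

Three limitations should be noted. First, as in the original work, the theorems assume the exact Q-function, and what is maximized is the bound $\Theta$ rather than the success probability itself. Second, the elementary devices we use are classical, and our contribution is the shorter route through them, together with the example of Appendix C. Third, Table 1 compares with the full proofs of Anonymous (2026). The main text of Davidov et al. (2026) describes the same route, and we know of no other proof of Theorem 4.2, but we have not examined the appendices of that paper or the proofs of Einbinder et al. (2026).

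## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been checked by a proof assistant.

## A RELATED WORK

The closest works are Anonymous (2026) and Davidov et al. (2026), to which the framework, the bound $\Theta$ and the theorems belong. The second form of equation 3 is the one-step identity of Anonymous (2026, Lemma C.2), rederived above. That paper uses it for Theorem 4.1 and returns to the rates $g$ and $b$ for Theorem 4.2, whereas we use it for both. Einbinder et al. (2026) had earlier studied the thresholded policy, showing that it improves on the base model and bounding its unnecessary interventions.

In the language of classification, $N_\varphi/Z_\varphi$ is a precision and $1-g$ is a recall. Davis & Goadrich (2006) relate these coordinates to those of testing, and the optimality of posterior thresholds for such criteria is well known. Clémençon & Vayatis (2007) and Tasche (2018) obtain it under a constraint on the retained mass $Z_\varphi$, while Theorem 4.2 constrains $N_\varphi$. Koyejo et al. (2014) and Della Vecchia (2026) obtain it for unconstrained linear-fractional metrics, and the latter characterizes the threshold through the same expected positive part that appears in equation 5. Our pointwise inequality is the one in Tasche's proof and in the usual proof of the lemma of Neyman & Pearson (1933). Studying a ratio $N/Z$ through $N-\ell Z$ is standard in fractional programming (Dinkelbach, 1967). The step that shortens the proof here is to divide this difference by the constrained quantity $N$.

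The martingale of Appendix B.1 is a discrete multiplicative decomposition (cf. Itô & Watanabe, 1965). It gives a multiplicative counterpart of the performance difference lemma of Kakade & Langford (2002). Appendix B.3 applies the first-passage argument behind the maximal inequalities of Ville (1939) and Doob (1953) directly to the reward.

## B PROOFS FOR SECTION 4

The factors in equation 4 are nonnegative, and the set of completions does not depend on $\varphi$. Hence $\kappa_\varphi\le\kappa_{\varphi'}$ on $\mathcal S^\circ$ implies $\theta(\varphi)\le\theta(\varphi')$, and all comparisons can be made one state at a time.

### B.1 Proof of Theorem 4.1

Write $\mu$, $\kappa$ and $\theta$ for $\mu_\varphi$, $\kappa_\varphi$ and $\theta(\varphi)$. At every $s\in\mathcal S$,

$$\sum_{y\in\mathcal A(s)}\mu(y\mid s)\,Q(s,y)=\frac{N_\varphi(s)}{Z_\varphi(s)}=\kappa(s)V(s).$$

On $\mathcal S^\circ$ this is equation 3. Elsewhere $V\in\{0,1\}$, which forces $Q=V$ on $\mathcal A(s)$.

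The bound is trivial if $\theta=0$, so let $\theta>0$. Every state of $\mathcal S^\circ$ lies on a successful reachable completion, so $\kappa$ is positive everywhere. Fix the prompt and generate from $\mu$, which produces only reachable completions. Define

$$M_0:=V(X),\qquad M_t:=\frac{Q(S_t,Y_t)}{\kappa(S_1)\cdots\kappa(S_t)}\quad(1\le t\le T),$$

and $M_t:=M_T$ for $t>T$. On the event $\{t\le T\}$, the two displays and equation 1 give

$$\mathbb E_\mu[M_t\mid S_t]=\frac{V(S_t)}{\kappa(S_1)\cdots\kappa(S_{t-1})}=M_{t-1}.$$

Thus $M_0$ and $M_{T_{\max}}=M_T$ have the same mean. The denominator of $M_T$ is at least $\theta$ when $R=1$, so

$$P_\pi(R=1\mid X)=\mathbb E_\mu\Big[\frac{R}{\kappa(S_1)\cdots\kappa(S_T)}\ \Big|\ X\Big]\le\frac{P_\mu(R=1\mid X)}{\theta}.$$

For the other two claims, fix $s\in\mathcal S^\circ$. The factor $\kappa$ is zero if $g=1$, and equals $\big(V+(1-V)\frac{1-b}{1-g}\big)^{-1}$ otherwise. It is therefore nondecreasing in $b$ and nonincreasing in $g$. If $b\ge g$, equation 2 gives $0<Z_\varphi\le1-g$, so $\kappa=(1-g)/Z_\varphi\ge1$. ∎

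### B.2 Proof of Theorem 4.2

At every state, $\varphi_c$ vanishes on a token attaining $m(s)$, so it is an in-support removed fraction.

(i) Fix $s\in\mathcal S^\circ$. Since $m(s)\ge V>0$, the level $\ell:=\min\{c,m(s)\}$ is positive, and so is $N_{\varphi_c}$. By equation 2, the hypothesis on $g$ says that $N_\varphi\ge N_{\varphi_c}$. Writing $x_+:=\max\{x,0\}$, every token satisfies

$$(1-\varphi)(Q-\ell)\ \le\ (Q-\ell)_+\ =\ (1-\varphi_c)(Q-\ell).$$

Averaging, dividing, and using $V\kappa_\varphi=N_\varphi/Z_\varphi$, we get

$$1-\frac{\ell}{V\kappa_\varphi}\ =\ \frac{\mathbb E_s[(1-\varphi)(Q-\ell)]}{N_\varphi}\ \le\ \frac{\mathbb E_s[(Q-\ell)_+]}{N_{\varphi_c}}\ =\ 1-\frac{\ell}{V\kappa_{\varphi_c}}. \tag{5}$$

Hence $\kappa_\varphi\le\kappa_{\varphi_c}$ on $\mathcal S^\circ$, and $\theta(\varphi)\le\theta(\varphi_c)$.

(ii) Apply (i) to $\varphi\equiv0$, which has $g=b=0$ and $\theta=1$.

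(iii) If $c'<c$, then $\varphi_{c'}\le\varphi_c$, so $g(\varphi_{c'},\cdot)\le g(\varphi_c,\cdot)$. Apply (i) to $\varphi_{c'}$.

(iv) With finitely many prompts, $Q$ takes finitely many values. The rule $\varphi_c=\mathbf 1\{Q<c\}\,\mathbf 1\{Q<m\}$ changes only when $c$ passes one of them. ∎

**Remark B.1** (Equality). Equality in equation 5 forces equality in the pointwise bound, so $\varphi=\varphi_c$ wherever $Q\ne\ell$. Then $0\le N_\varphi-N_{\varphi_c}=-\ell\,\mathbb E_s[\varphi\,\mathbf 1\{Q=\ell\}]$, so $\varphi=0=\varphi_c$ where $Q=\ell$ as well. The threshold is thus the only maximizer of the per-state factor under the constraint.

### B.3 Proof of Theorem 4.3

Let $D$ be the event that $\varphi_c$ removes some token of the base model's completion. Because $\varphi_c$ is $\{0,1\}$-valued, $\mathrm{DR}(\mu_{\varphi_c})=P_\pi(D\mid R=1)$. Split $D$ into the disjoint events $D_t$ that the first removed token is $Y_t$. Each $D_t$ is determined by the prompt and the first $t$ tokens, and $Q(S_t,Y_t)<c$ on it. Therefore

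$$P_\pi(D,\,R=1)=\sum_{t=1}^{T_{\max}}\mathbb E_\pi\big[\mathbf 1_{D_t}\,Q(S_t,Y_t)\big]\le c\,P_\pi(D)\le c\,\big(P_\pi(D,\,R=1)+1-p\big).$$

Solve for $P_\pi(D,\,R=1)$ and divide by $p$. ∎

## C NECESSITY OF THE FINITENESS CONDITION

**Proposition C.1** (Failure of the step-function clause). *There is an instance with countably many prompts and $T_{\max}=2$ in which $\theta(\varphi_c)=1/(1-c)$ for all $c\in(0,1/4)$.*

This function is constant on no subinterval of $(0,1/4)$, so the proviso in Theorem 4.2(iv) cannot be dropped.

*Proof.* Index the prompts by the rationals $x\in(0,1/4)$. At prompt $x$, the first token is one of three nonterminal tokens $u,v,w$, with probabilities $x$, $1-2x$ and $x$. Every completion starting with $u$ fails, and every completion starting with $w$ succeeds. After $v$ there are two possible tokens, a successful one of probability $x$ and a failing one. The Q-values of $u,v,w$ are thus $0,x,1$, and $0<V(x)<2x<1/2$.

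Fix $c\in(0,1/4)$. The state after $w$ has factor $1$, and the state after $v$ has factor $1/x>1$. So the smallest product in equation 4 at prompt $x$ is the first factor $\kappa_{\varphi_c}(x)$, which we compute from equation 3.

- If $x\ge c$, only $u$ is removed. Then $N_{\varphi_c}=V(x)$ and $Z_{\varphi_c}=1-x$, so the factor is $1/(1-x)<4/3$.
- If $x<c$, only $w$ is kept. Then $N_{\varphi_c}=Z_{\varphi_c}$, so the factor is $1/V(x)>2$.

Taking the infimum over the rationals $x$ gives $1/(1-c)$. ∎
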